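\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mat}[1]{{\mathbf{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\title{How Many Hash Buckets Does Large Scale PCA Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing makes Principal Component Analysis (PCA) feasible on data with
very many columns. We determine the worst case error that it causes in the top
$k$ principal subspace. Let $\rho>1$ be the ratio of the $k$-th to the
$(k+1)$-st eigenvalue, and let $r\ge k$ be the effective rank of the discarded
spectrum. With $s$ hash functions and $d$ buckets in total, the worst case
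expected sum of squared sines of the canonical angles is
$\Theta(\min\{k,\ kr/d+r^{L+1}/d^{L}\})$, where $L=\lceil s(\rho-1)\rceil$ and
the constants depend only on $\rho$ and $s$. The upper bound allows arbitrarily
spiky data and needs only $4L$-wise independence. In particular, a single hash
function breaks the quadratic barrier $d\approx r^2$ exactly when $\rho>2$.
\end{abstract}

\section{Introduction}

Let $\mat X\in\R^{n\times p}$ hold $n$ examples with $p$ features. Randomized
algorithms for the top $k$ principal components~\cite{HMT} store $O(pk)$
numbers, which is too much when $p$ is in the hundreds of millions.
Karampatziakis and Mineiro~\cite{KM} proposed to hash the features into
$d\ll p$ buckets first, reducing the storage to $O(dk)$. The usefulness of this
approach depends on how small $d$ can be.

Their Subspace Approximation theorem bounds the matrix $\mat\Phi$ of canonical
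angles between the top $k$ left singular subspaces before and after hashing. It
gives $\|\sin\mat\Phi\|_F\le O(\epsilon/\gamma)$ when there is a spectral gap
$\gamma$, when $d\ge144\log(n/\delta)/\epsilon^2$, and when all examples and
their differences are flat, meaning that $\|x\|_\infty/\|x\|_2$ is small.
Rescaling $\mat X$ changes $\gamma$ but not $\mat\Phi$, so the $O(\cdot)$
contains a data dependent factor. Their argument adds up the errors in the
entries of the Gram matrix, which makes this factor at least of order
$\|\mat X\|_F^2$. The resulting number of buckets is at least quadratic in the
effective rank.

In this paper we remove the flatness assumption and find the correct number of
buckets. With $k,r,\rho,s,L$ as in the abstract, a small root mean square error
$\epsilon$ is achieved in the worst case if and only if $d$ is at least of order
\begin{equation}\label{eq:buckets}
 \frac{kr}{\epsilon^2}+\frac{r^{1+1/L}}{\epsilon^{2/L}},
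 \qquad L=\lceil s(\rho-1)\rceil .
\end{equation}
Every data independent projection, even a dense Gaussian one, has to pay the
first term. The second term is the price of hashing, and its exponent is a step
function of the eigenvalue ratio.

One might expect that a quadratic number of buckets is forced by the birthday
paradox, as it is for subspace embeddings. PCA is more forgiving. A collision
among discarded features is harmless until it creates a direction that competes
with the $k$-th component, and for axis aligned data this takes $L+1$ features
in one bucket. Our main work is to prove that no data matrix, however its
features are correlated, gives a worse exponent.

\subsection{Relation to Prior Work}

The flatness that hashing~\cite{Weinberger} needs to preserve the norm of one
vector is known precisely~\cite{FKL}. Without flatness, a single hash is a
subspace embedding once $d$ is quadratic in the dimension of the
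subspace~\cite{CW,MM,NN13}. The usual route from such results to principal
subspaces combines approximate matrix multiplication~\cite{CNW} with the
$\sin\Theta$ theorem~\cite{DK}, as in Mor-Yosef and Avron~\cite{MYA}. Relative
perturbation bounds~\cite{JW} can remove the dependence on the largest
eigenvalue. For a single hash and a moderate ratio such as $\rho=3$, we know of
no earlier guarantee for arbitrary data with $d=o(r^2)$, whereas
\eqref{eq:buckets} is $r^{3/2}$ for fixed $k$ and $\epsilon$. Yang et
al.~\cite{YLDW} give exact asymptotics for sketched PCA, including hashing, in a
spiked model with random noise. Our data is arbitrary and our bounds are not
asymptotic.

With $s$ hashes~\cite{KN}, the results of Nelson and Nguyen~\cite{NN13} and
Cohen~\cite{Cohen} embed an $r$-dimensional subspace with distortion $\epsilon$
in a dimension that grows as $r^{1+O(1/(s\epsilon))}$, up to logarithmic
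factors, once $s\epsilon$ exceeds a sufficiently large constant. A balls and
bins argument shows that a tradeoff of this kind is necessary~\cite{NN14}.
Heidary~\cite{Heidary} recently proved the Nelson--Nguyen conjecture that
$d=O(r/\epsilon^2)$ and $s=O(\log(r)/\epsilon)$ suffice. These results fix $s$
up to a constant factor, which for bounded $s$ leaves $d$ undetermined up to a
power of $r$. We obtain the exact exponent.

Several of our tools are borrowed. Viewing the Gram error as a multiplication
operator on a graded function space is the approach of~\cite{Heidary}, and our
Lemma~\ref{lem:es} is a variant of the shared factor and band estimates there.
The decay argument in Appendix~\ref{app:count} iterates the proof of the
$\sin\Theta$ theorem in the manner of Combes and Thomas~\cite{CT}. The rate in
Theorem~\ref{thm:lower}(a) is the known one for Gaussian PCA~\cite{VL}, and its
proof follows the equivariance idea of Wahl~\cite{Wahl}. The main new ingredient
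is a grading by the number of collisions, which locates the thresholds with no
loss of a constant factor.

\section{The Algorithm}

We analyze the algorithm of~\cite{KM}, allowing several hashes. Let $d=sb$ and
\[
 \mat H=s^{-1/2}\,[\,\mat H_1\ \cdots\ \mat H_s\,]\in\R^{p\times d},
\]
where each row of each \emph{table} $\mat H_a\in\R^{p\times b}$ is uniformly
distributed on the $2b$ signed standard basis vectors. We call $\mat H$ a
\emph{$q$-wise independent hashing matrix} if any $q$ of these $sp$ rows are
independent. The case $s=1$ is the hashing matrix of~\cite{KM}. The algorithm
hashes each example as it is read and runs a randomized SVD on $\mat{XH}$. As
in~\cite{KM}, we isolate the effect of hashing by studying the exact truncated
SVD of $\mat{XH}$.

\subsection{Analysis}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mat{XX}^\top$. We
assume that for some $\alpha,\gamma,r>0$,
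\begin{equation}\label{eq:class}
 \lambda_k\ge\alpha+\gamma,\qquad \lambda_{k+1}\le\alpha,\qquad
 \sum_{j>k}\lambda_j\le\alpha r,
\end{equation}
and we put $\rho=1+\gamma/\alpha$. Unlike the gap condition in~\cite{KM}, this
concerns only the unhashed data. Let $\mat\Phi$ be the matrix of canonical
angles between the top $k$ eigenspaces of $\mat{XX}^\top$ and
$\mat{XHH}^\top\mat X^\top$, with ties broken arbitrarily.

Hashing can damage the top subspace in two ways. It correlates the leading
directions with each other and with the discarded ones, and a second moment
calculation controls this effect. It can also inflate the discarded part until
it produces spurious large eigenvalues. Each spurious eigenvalue adds at most
one to $\|\sin\mat\Phi\|_F^2$, so it suffices to count them. The two effects
give the two terms of our main theorem.

\begin{thm}[Subspace Approximation]\label{thm:main}
Let $\mat X$ satisfy \eqref{eq:class}. Fix $0<g<\rho-1$, and let
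$L=\lceil sg\rceil$ and $\bar r=\max\{r,16^L\}$. If $\mat H$ is a $4L$-wise
independent hashing matrix, then $\|\sin\mat\Phi\|_F^2\le M+N$, where $M\ge0$,
$N$ is a nonnegative integer, and
\[
 \E M\le\frac{256\,\rho k(\rho k+r)}{(\rho-1-g)^2\,d},\qquad
 \E N\le \bar r\prod_{t=0}^{L-1}\frac{3000\,(1+L/s)\,\bar r}{(g-t/s)^2\,d}.
\]
In particular, if $r\ge k$, $L=\lceil s(\rho-1)\rceil$ and $\mat H$ is
$4L$-wise independent, then
\begin{equation}\label{eq:rate}
 \E\|\sin\mat\Phi\|_F^2\le C\min\Big\{k,\ \frac{kr}{d}+\frac{r^{L+1}}{d^{L}}\Big\},
\end{equation}
where $C$ depends only on $\rho$ and $s$.
\end{thm}

The bound involves none of $n$, $p$, $\lambda_1$, or the flatness of the
examples. Since $N$ is an integer, Markov's inequality shows that in the setting
of \eqref{eq:rate} we have $\|\sin\mat\Phi\|_F\le\epsilon$ with probability at
least $1-\delta$ once
\[
 d\ge C'(\rho,s)\Big(\frac{kr}{\delta\epsilon^2}+r\,(r/\delta)^{1/L}\Big).
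\]
The dependence on $1/\delta$ is polynomial, whereas it is logarithmic
in~\cite{KM}. This is the cost of dropping flatness, since the harmful
collisions of Section~\ref{sec:example} have probability polynomial in $1/d$.

The rate \eqref{eq:rate} cannot be improved, even if PCA is replaced by another
way of processing the hashed Gram matrix. Below, an \emph{estimator} is a
measurable, possibly randomized, rule that outputs a $k$-dimensional subspace of
$\R^n$. Its \emph{risk} is the expected value of $\|\sin\mat\Phi\|_F^2$ between
this output and the top $k$ eigenspace of $\mat{XX}^\top$.

\begin{thm}[Matching Lower Bound]\label{thm:lower}
Fix $\alpha,\gamma>0$ and integers $r\ge k\ge1$ and $d\ge1$. Let $n=k+r$ and let
$p$ be sufficiently large.
\begin{enumerate}
\item[(a)] For every distribution of $\mat H\in\R^{p\times d}$ and every
estimator based on $(\mat{XH},\mat H)$, some $\mat X$ satisfying
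\eqref{eq:class} has risk at least
$\frac15\min\{k,\ \rho kr/((\rho-1)^2d)\}$.
\item[(b)] Let $\mat H$ be a fully independent hashing matrix and
$L=\lceil s(\rho-1)\rceil$. For every estimator based on
$\mat{XHH}^\top\mat X^\top$, some $\mat X$ satisfying \eqref{eq:class} has risk
at least $c\min\{k,\ kr/d+r^{L+1}/d^L\}$, where $c>0$ depends only on $\rho$ and
$s$.
\end{enumerate}
\end{thm}

Together the two theorems give \eqref{eq:buckets} for $\epsilon^2<ck$. They also
show that once $d^{L-1}\ge r^L/k$, hashing is within a constant factor of the
best data independent projection.

The count of spurious eigenvalues comes from the following result, which does
not refer to PCA.

\begin{thm}[Outlier Count]\label{thm:count}
Let $g>0$, $L=\lceil sg\rceil$ and $r\ge16^L$. Suppose that $\|\mat X\|\le1$,
$\|\mat X\|_F^2\le r$, and $\mat H$ is a $4L$-wise independent hashing matrix.
Then the expected number of eigenvalues of
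$\mat\Delta=\mat{XHH}^\top\mat X^\top-\mat{XX}^\top$ with absolute value at
least $g$ is at most
\[
 r\prod_{t=0}^{L-1}\frac{3000\,(1+L/s)\,r}{(g-t/s)^2\,d}.
\]
\end{thm}

For $L=1$ this is the classical second moment bound. Each further increase of
$g$ by $1/s$ gains another factor of order $r/d$. For example, take
$g=\epsilon=L/s\le1$ and use $L!\ge(L/e)^L$. Then $\|\mat\Delta\|<\epsilon$ with
probability $1-\delta$ for $d=O((r/\delta)^{1/L}r/\epsilon^2)$, with an absolute
constant. At $L=\lfloor\log_{16}r\rfloor$ and constant $\delta$ this recovers
the parameters of~\cite{Heidary}. The three theorems are proved in the
appendices.

\section{Example}\label{sec:example}

The second term of \eqref{eq:rate} is already visible on diagonal data. Take
$k$ features with eigenvalue $\rho$ and $r$ features with eigenvalue $1$. If
$t+1$ of the latter share a bucket in one table and have no other collisions,
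they create the eigenvalue $1+t/s$. This reaches $\rho$ exactly when $t\ge L$.
For $d\gg r$ the expected number of such groups with $t=L$ is of order
$r^{L+1}/d^L$, and each one competes with the true components.

For fixed $k$ and a fixed small error, the necessary and sufficient number of
buckets is therefore $\Theta(r^{1+1/L})$, with the following exponents.
\begin{center}
\begin{tabular}{c|ccccc}
 & $\rho=1.5$ & $\rho=2$ & $\rho=2.5$ & $\rho=3$ & $\rho=4$\\\hline
$s=1$ & $2$ & $2$ & $3/2$ & $3/2$ & $4/3$\\
$s=2$ & $2$ & $3/2$ & $4/3$ & $5/4$ & $7/6$\\
$s=4$ & $3/2$ & $5/4$ & $7/6$ & $9/8$ & $13/12$
\end{tabular}
\end{center}

\section{Conclusion}

For every fixed eigenvalue ratio and number of hashes, we have determined the
worst case subspace error of hashed PCA up to a constant factor, simultaneously
in $k$, $r$ and $d$. It is the sum of a term that every data independent
projection incurs and a term that counts overloaded buckets. The constants in
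our upper bound are explicit but large, and they grow as $s(\rho-1)$ approaches
an integer from above. We have not determined their optimal dependence on $\rho$
and $s$.

\appendix

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

We let $\mat\Delta$ act by multiplication on random vectors, and define nested
spaces $\G_1\subset\G_2\subset\cdots$, where $\G_t$ is generated by at most $t$
collisions. The compression of $\mat\Delta$ to $\G_t$ has norm at most $t/s$
plus a small error, and $\mat\Delta$ moves little mass out of $\G_t$. It follows
that the spectral subspace beyond $g$ is almost orthogonal to $\G_1$, which
contains the columns of $\mat\Delta$.

\subsection{Notation}

A \emph{site} $i$ is a pair consisting of a table and a feature. Let
$x_i\in\R^n$ be $s^{-1/2}$ times the corresponding column of $\mat X$. Let
$z_i\in\R^d$ be the corresponding signed basis vector, supported on the $b$
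coordinates of its table. Write $i\sim j$ for distinct sites in the same table.
With $\mat A=\mat{XX}^\top\preceq\mat I$,
\[
 \mat{XH}=\sum_i x_iz_i^\top,\qquad
 \mat\Delta=\sum_{i\sim j}\ip{z_i}{z_j}\,x_ix_j^\top,\qquad
 \sum_{i\text{ in one table}}x_ix_i^\top=\frac{\mat A}{s}.
\]
For a set $S$ of sites, $\mat\Delta_S$ is the sum defining $\mat\Delta$
restricted to $i,j\in S$. Put
\[
 m=2L,\qquad \theta=r/d,\qquad w=1+L/s,\qquad \beta=27\sqrt{\theta w},\qquad
 \kappa=4L2^L/\sqrt b.
\]
Note that $m\le4^L\le\sqrt r$.

Under $4$-wise independence, $\E[\ip{z_i}{z_j}\ip{z_{i'}}{z_{j'}}]$ for
$i\sim j$ and $i'\sim j'$ equals $1/b$ if $\{i,j\}=\{i',j'\}$, and is zero
otherwise. Expanding the square gives the standard bound
\begin{equation}\label{eq:amm}
 \E\|\mat B(\mat{HH}^\top-\mat I)\mat B'^\top\|_F^2
 \le\frac2d\,\|\mat B\|_F^2\|\mat B'\|_F^2
\end{equation}
for all fixed $\mat B,\mat B'$ with $p$ columns.

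Lemmas~\ref{lem:es}--\ref{lem:band} are proved under the assumption
\begin{equation}\label{eq:small}
 \text{the $z_i$ are fully independent and } 2\beta<L/s,
\end{equation}
which is removed in Section~\ref{sec:decay}. It gives
$\theta w<(L/s)^2/2916$. Hence $\theta\le w$ and $s\theta\le L/2916$, and so
$\kappa^2=16L^24^Ls\theta/r\le16L^34^{-L}/2916\le1/4$.

For random scalars, vectors and matrices, $\ip\cdot\cdot$ and $\|\cdot\|$ below
denote the $L^2$ inner product and norm, with Euclidean or Frobenius norm on the
values. The exceptions are $\ip{z_i}{z_j}$ and $\ip{x_i}{x_j}$, which are
ordinary dot products. We write $|\cdot|$ for the pointwise Euclidean norm.

Let $\E_i$ average over $z_i$ and let $Q_i=1-\E_i$. These are commuting
orthogonal projections. The Hoeffding components
$\psi_S=\prod_{i\in S}Q_i\prod_{i\notin S}\E_i\,\psi$ are orthogonal and sum to
$\psi$. We say that $\psi$ has \emph{degree} at most $m$ if $\psi_S=0$ for
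$|S|>m$. In that case $\sum_i\|Q_i\psi\|^2\le m\|\psi\|^2$.

\subsection{Reduction to small sets of sites}

\begin{lem}\label{lem:es}
If $\phi,\psi$ are $\R^n$-valued and have degree at most $m$, then
\[
 \Big|\ip\phi{\mat\Delta\psi}-\sum_S\ip{\phi_S}{\mat\Delta_S\psi_S}\Big|
 \le9\sqrt{\theta w}\,\|\phi\|\,\|\psi\|.
\]
\end{lem}

\begin{proof}
Let $\|\phi\|=\|\psi\|=1$, and write $\psi^i=x_i^\top\psi$ and
$\phi^i=x_i^\top\phi$. The $b$ relevant coordinates of $\sqrt b\,z_i$ are
orthonormal and have mean zero. So Bessel's inequality gives, for scalar $f$,
\begin{equation}\label{eq:bessel}
 \|\E_i[z_if]\|^2\le\|Q_if\|^2/b.
\end{equation}
Also, summing first over $i$,
\begin{equation}\label{eq:budget}
 \sum_{i\sim j\text{ or }i=j}\|Q_j\psi^i\|^2
 \le\frac1s\sum_j\|Q_j\psi\|^2\le\frac ms,
\end{equation}
and likewise for $\phi$. Split $(\mat{XH})^\top\psi=J\psi+J'\psi$, where
\[
 J\psi=\sum_i\E_i[z_i\psi^i],\qquad J'\psi=\sum_iQ_i[z_i\psi^i].
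\]

\emph{The term $J$.} The function $J\psi$ has degree at most $m$. For an
$\R^d$-valued $\chi$ of degree at most $m$ and norm one, we have
$\ip\chi{J\psi}=\ip y\psi$ with $y=\sum_ix_i\,z_i^\top\E_i\chi$. We bound
$\|y\|^2$ by expanding the square. Let $\chi^{(a)}$ be the part of $\chi$ in
table $a$. The diagonal terms contribute at most
$\sum_a(r/s)\|\chi^{(a)}\|^2/b=\theta$.

For the other terms put $\mat\Gamma_i=\E_i[z_i\chi^\top]$. For $i\ne j$,
averaging over $z_i$ and $z_j$ shows that
\[
 \E\big[(z_i^\top\E_i\chi)(z_j^\top\E_j\chi)\big]
 =\E\tr\big((\E_j\mat\Gamma_i)(\E_i\mat\Gamma_j)\big)
 =\E\tr(\mat\Gamma_i\mat\Gamma_j).
\]
Only the rows of $\mat\Gamma_i$ in the table of $i$ are nonzero. Let
$\mat\Gamma_i^c$ be the $b\times b$ block of these rows whose columns lie in
table $c$. For $i$ in table $a$ and $j$ in table $c$, the last expression equals
$\ip{\mat\Gamma_i^c}{(\mat\Gamma_j^a)^\top}$. The matrix
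$(\ip{x_i}{x_j}1_{i\ne j})_{i\in a,j\in c}$ is $\mat X^\top\mat X/s$ if
$a\ne c$, and is the off-diagonal part of $\mat X^\top\mat X/s$ if $a=c$. In
both cases its operator norm is at most $1/s$, the second because it is a
difference of two matrices lying between $0$ and $\mat I/s$. So the terms with
$i\ne j$ contribute at most
\[
 \frac1s\sum_{a,c}\Big(\sum_{i\in a}\|\mat\Gamma_i^c\|^2\Big)^{1/2}
 \Big(\sum_{j\in c}\|\mat\Gamma_j^a\|^2\Big)^{1/2}
 \le\frac1s\sum_i\|\mat\Gamma_i\|^2\le\frac m{sb}\le\theta,
\]
by \eqref{eq:bessel}. Hence $\|J\psi\|^2\le2\theta$, and the same holds for
$\phi$.

\emph{The term $J'$.} Expand $\ip{J'\phi}{J'\psi}$. The diagonal terms sum to
\[
 \ip\phi{\mat A\psi}-\sum_i\ip{\E_i[z_i\phi^i]}{\E_i[z_i\psi^i]}.
\]
The subtracted sum is nonnegative when $\phi=\psi$. By \eqref{eq:bessel} and
\eqref{eq:budget} its absolute value is at most $m/d\le\theta$. Sites in
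different tables contribute zero. For $i\sim j$, the projection $Q_j$ commutes
with $Q_i$ and with multiplication by $z_i$, so
\[
 \ip{Q_i[z_i\phi^i]}{Q_j[z_j\psi^j]}
 =\big\langle Q_j\phi^i,\ \ip{z_i}{z_j}\,Q_i\psi^j\big\rangle .
\]
By \eqref{eq:budget} these terms sum to at most $m/s$ in absolute value. Thus
$\|J'\psi\|^2\le1+m/s\le2w$, and the same holds for $\phi$.

Now replace $Q_j\phi^i$ by $Q_iQ_j\phi^i$, and then $Q_i\psi^j$ by
$Q_iQ_j\psi^j$. We have $\|\ip{z_i}{z_j}\E_if\|\le b^{-1/2}\|f\|$, and the same
with $\E_j$. So by \eqref{eq:budget} the two replacements change the sum by at
most $2m/(s\sqrt b)\le2\sqrt\theta$. The new sum is
\[
 \sum_{i\sim j}\ \sum_{S,S'\supseteq\{i,j\}}
 \big\langle x_i^\top\phi_S,\ \ip{z_i}{z_j}\,x_j^\top\psi_{S'}\big\rangle
 =\sum_S\ip{\phi_S}{\mat\Delta_S\psi_S},
\]
because averaging over a site that lies in exactly one of $S,S'$ kills the term.

Finally,
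$\ip\phi{\mat\Delta\psi}=\ip{(J+J')\phi}{(J+J')\psi}-\ip\phi{\mat A\psi}$. The
total error is at most
$2\sqrt{2\theta\cdot2w}+2\theta+\theta+2\sqrt\theta\le9\sqrt{\theta w}$.
\end{proof}

\subsection{Grading by collisions}

A \emph{pattern} $\sigma$ on a set $S$ of sites is a partition of $S$ into
blocks, each contained in one table, together with consistent relative signs
inside each block. It prescribes the equations $z_i=\pm z_j$ inside the blocks,
and $1_\sigma$ is the indicator that they all hold. Its rank $\rk\sigma$ is
$|S|$ minus the number of blocks, so that $\E1_\sigma=(2b)^{-\rk\sigma}$. Write
$\pi\le\sigma$ if the equations of $\sigma$ include those of $\pi$. Each outcome
realizes a unique largest pattern on $S$. We denote its rank, which is the
number of collisions in $S$, by $c_S$.

Let $\G_t(S)$ be the span of the functions $1_\sigma v$, where $v\in\R^n$ and
$\sigma$ is a pattern on $S$ of rank at most $t$. Let $\G_t$ be this space when
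$S$ is the set of all sites. We need three facts.
\begin{enumerate}
\item[(i)] $\G_t$ is spanned by vectors times products of at most $t$ indicators
$1\{z_i=z_j\}$ or $1\{z_i=-z_j\}$. So its members are sums of functions of at
most $2t$ sites. Since $\ip{z_i}{z_j}=1\{z_i=z_j\}-1\{z_i=-z_j\}$, we have
$\mat\Delta\G_t\subseteq\G_{t+1}$, and the columns of $\mat\Delta$ lie in
$\G_1$.
\item[(ii)] If $i$ is a singleton of $\sigma$, then $\E_i1_\sigma=1_\sigma$.
Otherwise $\E_i1_\sigma=(2b)^{-1}1_{\sigma'}$, where $\sigma'$ detaches $i$ from
its block. So $\psi\in\G_t$ implies $\psi_S\in\G_t(S)$.
\item[(iii)] At every outcome, the operator norm of $\mat\Delta_S$ is at most
$c_S/s$. To see this, let $S_a$ be the part of $S$ in table $a$ and put
$c=c_{S_a}$. If $c=0$ then $\mat\Delta_{S_a}=0$. In general
$\mat A/s+\mat\Delta_{S_a}$ is a sum of matrices $uu^\top$. Each $u$ is a signed
sum of at most $c+1$ of the $x_i$, and each site of the table is used once. By
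Cauchy--Schwarz, $0\preceq\mat A/s+\mat\Delta_{S_a}\preceq(c+1)\mat A/s$. So
$\mat\Delta_{S_a}$ has norm at most $c/s$, and we sum over $a$.
\end{enumerate}

\begin{lem}\label{lem:pattern}
Let $|S|\le m$. Every $\R^n$-valued function of the realized pattern on $S$
agrees on $\{c_S\le t\}$ with a member of $\G_t(S)$. Every $f\in\G_t(S)$
satisfies $\|f1_{c_S>t}\|\le\kappa\|f1_{c_S\le t}\|$.
\end{lem}

\begin{proof}
It suffices to treat one coordinate. If $f=\sum_\pi a_\pi1_\pi$, its value when
the realized pattern is $\sigma$ is $f(\sigma)=\sum_{\pi\le\sigma}a_\pi$. On the
patterns of rank at most $t$ this system is triangular with unit diagonal, which
proves the first claim.

Put $\hat f_\sigma=(2b)^{-\rk\sigma/2}f(\sigma)$ and
$\hat a_\pi=(2b)^{-\rk\pi/2}a_\pi$. Then $\hat f=(\mat I+\mat W)\hat a$, where
\[
 W_{\sigma\pi}=(2b)^{-(\rk\sigma-\rk\pi)/2}\,1_{\pi<\sigma}.
\]
Let $C_{\sigma\pi}=1$ if $\sigma$ arises from $\pi$ by merging two blocks, and
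$C_{\sigma\pi}=0$ otherwise. The column sums of $\mat C$ are at most $m^2$ and
its row sums are at most $2^m$. So $\mat C/\sqrt{2b}$ has operator norm at most
$u=m2^{m/2}/\sqrt{2b}=\kappa/\sqrt8\le1/4$. Entrywise,
$0\le\mat W\le\sum_{l\ge1}(\mat C/\sqrt{2b})^l$. Hence $\mat W$ has operator
norm at most $u'=u/(1-u)$.

If $\hat a$ is supported on ranks at most $t$, then the part of $\hat f$ on
ranks above $t$ has norm at most $u'|\hat a|$. The remaining part has norm at
least $(1-u')|\hat a|$. The ratio is at most $u/(1-2u)\le2u$.

Finally, $\sigma$ is the realized pattern when its equations hold and no two of
its blocks share a bucket. Since $\kappa\le1/2$ implies $b\ge m^2$, this has
probability between $\frac12(2b)^{-\rk\sigma}$ and $(2b)^{-\rk\sigma}$. So the
ratio of the $L^2$ norms is at most $2\sqrt2\,u=\kappa$.
\end{proof}

\begin{lem}\label{lem:band}
Let $1\le t\le L-1$ and $\psi\in\G_t$. Then
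$|\ip\psi{\mat\Delta\psi}|\le(t/s+\beta)\|\psi\|^2$, and there is
$\psi'\in\G_t$ with $\|\mat\Delta\psi-\psi'\|\le\beta\|\psi\|$.
\end{lem}

\begin{proof}
Since $L^2\le\frac98\,2^L$ and $4^L\le\sqrt r$,
\begin{equation}\label{eq:leak}
 \frac{2m\kappa}{s}=\frac{16L^22^L}{\sqrt{sd}}\le18\sqrt\theta .
\end{equation}
By (i), only sets with $|S|\le2t$ have $\psi_S\ne0$. Facts (ii) and (iii) and
Lemma~\ref{lem:pattern} give
\[
 |\ip{\psi_S}{\mat\Delta_S\psi_S}|
 \le\frac ts\|\psi_S\|^2+\frac ms\|\psi_S1_{c_S>t}\|^2
 \le\Big(\frac ts+\frac{m\kappa^2}s\Big)\|\psi_S\|^2 .
\]
Summing over $S$ and using Lemma~\ref{lem:es} and \eqref{eq:leak} proves the
first claim.

For the second, let $h^S=\mat\Delta_S\psi_S$ and $h=\sum_S(h^S)_S$. The function
$\phi=\mat\Delta\psi-h$ has degree at most $2t+2\le m$, and
$\ip\phi h=\sum_S\ip{\phi_S}{\mat\Delta_S\psi_S}$. So Lemma~\ref{lem:es} gives
$\|\mat\Delta\psi-h\|\le9\sqrt{\theta w}\,\|\psi\|$.

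By Lemma~\ref{lem:pattern}, choose $f^S\in\G_t(S)$ that agrees with $h^S$ on
$\{c_S\le t\}$. Applying that lemma to $\psi_S$ and to $f^S$,
\[
 \|h^S-f^S\|\le\|h^S1_{c_S>t}\|+\|f^S1_{c_S>t}\|
 \le\frac{m\kappa}s\|\psi_S\|+\kappa\|h^S\|\le\frac{2m\kappa}s\|\psi_S\|.
\]
By (ii), $\psi'=\sum_S(f^S)_S$ lies in $\G_t$. Orthogonality of Hoeffding
components and \eqref{eq:leak} give $\|h-\psi'\|\le18\sqrt\theta\,\|\psi\|$. The
triangle inequality finishes the proof.
\end{proof}

\subsection{Decay across the grades}\label{sec:decay}

Now let the $z_i$ be only $4L$-wise independent, and work in the $L^2$ space of
their actual distribution. By (i), the inner product of two members of $\G_L$ is
a sum of expectations that each involve at most $4L$ sites. It therefore has the
same value as under full independence. Lemma~\ref{lem:band} concerns only such
inner products, so it remains valid whenever $2\beta<L/s$.

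Let $P_t$ be the orthogonal projection onto $\G_t$. Let $\mat\Pi$ be the random
spectral projector of $\mat\Delta$ for the eigenvalues of absolute value at
least $g$. Multiplication by $\mat\Delta$ is a self-adjoint operator, and
multiplication by $\mat\Pi$ is an orthogonal projection that commutes with it.
Let $q_t$ be the operator norm of $P_t\mat\Pi$, so that $q_t\le q_{t+1}\le1$. We
claim that
\begin{equation}\label{eq:step}
 q_t\le\frac{2\beta}{g-t/s}\,q_{t+1}\qquad(1\le t\le L-1).
\end{equation}
If $2\beta\ge L/s$ this is trivial, because $0<g-t/s\le L/s$. Otherwise, (i) and
self-adjointness give $P_t\mat\Delta=P_t\mat\Delta P_{t+1}$, and therefore
\[
 P_t\mat\Pi\mat\Delta
 =(P_t\mat\Delta P_t)\,P_t\mat\Pi+P_t\mat\Delta(1-P_t)\,P_{t+1}\mat\Pi .
\]
The left side has operator norm at least $gq_t$, since on the range of $\mat\Pi$
the operator $\mat\Delta$ has an inverse of norm at most $1/g$. By
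Lemma~\ref{lem:band}, the right side has operator norm at most
$(t/s+\beta)q_t+\beta q_{t+1}$. Using $q_t\le q_{t+1}$ gives \eqref{eq:step}.

The columns of $\mat\Delta$ lie in $\G_1$. So by \eqref{eq:amm} and
\eqref{eq:step},
\[
 \E\tr\mat\Pi\le\frac{\E\|\mat\Pi\mat\Delta\|_F^2}{g^2}
 \le\frac{q_1^2}{g^2}\cdot\frac{2r^2}{d}
 \le r\prod_{t=0}^{L-1}\frac{4\beta^2}{(g-t/s)^2}.
\]
Since $4\beta^2=2916\,(1+L/s)\,r/d$, this proves Theorem~\ref{thm:count}.\qed

\section{Proof of Theorem~\ref{thm:main}}

From here on, $\|\cdot\|$ applied to a matrix is the operator norm. Rescale so
that $\alpha=1$. Let $\mat U_1\mat\Sigma_1\mat V_1^\top$ be the rank $k$
truncated SVD of $\mat X$, and let $\mat P_1=\mat U_1\mat U_1^\top$ and
$\mat P_2=\mat I-\mat P_1$. Define
\[
 \mat Y=\mat{XH},\quad \mat Y_2=\mat P_2\mat Y,\quad \mat Z=\mat V_1^\top\mat H,
 \quad\mat F=\mat{ZZ}^\top-\mat I,\quad\mat K=\mat Y_2\mat Z^\top .
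\]
The next lemma is deterministic. It does not assume that the perturbation is
smaller than the gap.

\begin{lem}\label{lem:det}
Let $0<\tau<\rho$ and $h=(\rho-\tau)/2$. Let $N$ be the number of eigenvalues of
$\mat Y_2\mat Y_2^\top$ above $\tau$. Then
\[
 \|\sin\mat\Phi\|_F^2\le
 N+\frac{17\rho^2\|\mat F\|_F^2+32\rho\|\mat K\|_F^2}{h^2}.
\]
\end{lem}

\begin{proof}
Let $\mat P_+$ be the spectral projector of $\mat Y_2\mat Y_2^\top$ for these
$N$ eigenvalues. Put $\mat P_-=\mat P_2-\mat P_+$ and
$\mat Y_-=\mat P_-\mat Y$, so that $\|\mat Y_-\|^2\le\tau$. Let the rows of
$\mat W\in\R^{N\times d}$ be the corresponding $N$ right singular vectors of
$\mat Y_2$. Then $\mat Y_-\mat W^\top=0$ and
$\|\mat P_+\mat K\|_F^2\ge\tau\|\mat{WZ}^\top\|_F^2$. Stack $\mat Z$ on top of
$\mat W$ to form $\mat T$. We have
\[
 \|\mat{TT}^\top-\mat I\|_F^2\le\|\mat F\|_F^2+\frac2\tau\|\mat P_+\mat K\|_F^2,
 \qquad \|\mat Y_-\mat T^\top\|_F=\|\mat P_-\mat K\|_F .
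\]

Let $\mat R$ project onto the row space of $\mat T$, and expand
$\|\mat Y_-\mat R\|_F^2$ in the right singular vectors of $\mat T$. Those with
squared singular value at least $1/2$ contribute at most
$2\|\mat Y_-\mat T^\top\|_F^2$. There are at most
$4\|\mat{TT}^\top-\mat I\|_F^2$ others, and each contributes at most $\tau$.
Hence
\begin{equation}\label{eq:YR}
 \|\mat Y_-\mat R\|_F^2\le8\|\mat K\|_F^2+4\tau\|\mat F\|_F^2 .
\end{equation}

Let $u_1,\dots,u_k$ be the chosen top eigenvectors of $\mat{YY}^\top$, with
eigenvalues $\mu_l$. Then $\|\sin\mat\Phi\|_F^2=\sum_l|\mat P_2u_l|^2$. At most
$\rho^2\|\mat F\|_F^2/h^2$ eigenvalues of $\mat F$ are below $-h/\rho$. If $a$
lies in the span of the other eigenvectors and $u=\mat U_1\mat\Sigma_1^{-1}a$,
then
\[
 |\mat Y^\top u|^2=|\mat Z^\top a|^2\ge(1-h/\rho)|a|^2\ge(\rho-h)|u|^2 .
\]
By the min-max principle, the set $I=\{l\le k:\mu_l\ge\rho-h\}$ omits at most
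$\rho^2\|\mat F\|_F^2/h^2$ indices. Also $\sum_l|\mat P_+u_l|^2\le N$.

It remains to bound $\sum_{l\in I}|\mat P_-u_l|^2$. For $l\in I$ let
$\omega_l=\mu_l^{-1/2}(\mat Y-\mat Y_-)^\top u_l$. This vector lies in the row
space of $\mat T$, because $\mat Y-\mat Y_-=\mat P_1\mat Y+\mat P_+\mat Y$. The
vectors $\mu_l^{-1/2}\mat Y^\top u_l$ are orthonormal and $\mu_l>\tau$, so the
matrix with columns $\omega_l$ has norm at most $2$. Applying $\mat P_-$ to the
eigenvalue equation gives
\[
 (\mu_l\mat I-\mat Y_-\mat Y_-^\top)\,\mat P_-u_l=\sqrt{\mu_l}\;\mat Y_-\omega_l .
\]
The function $\sqrt\mu/(\mu-\tau)$ decreases for $\mu>\tau$, so it is at most
$\sqrt\rho/h$ for $\mu\ge\rho-h$. Therefore
\[
 \sum_{l\in I}|\mat P_-u_l|^2\le\frac\rho{h^2}\sum_{l\in I}|\mat Y_-\omega_l|^2
 \le\frac{4\rho}{h^2}\|\mat Y_-\mat R\|_F^2 .
\]
Adding the three contributions and using \eqref{eq:YR} with $\tau\le\rho$ proves
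the lemma.
\end{proof}

Apply Lemma~\ref{lem:det} with $\tau=1+g$, and let $M$ be the second term of its
bound. Since $\mat P_2\mat X\mat V_1=0$, inequality \eqref{eq:amm} gives
$\E\|\mat F\|_F^2\le2k^2/d$ and $\E\|\mat K\|_F^2\le2kr/d$. As
$h=(\rho-1-g)/2$, the bound on $\E M$ follows.

The matrix $\mat X_2=\mat P_2\mat X$ satisfies $\|\mat X_2\|\le1$ and
$\|\mat X_2\|_F^2\le\bar r$. By Weyl's inequality, $N$ is at most the number of
eigenvalues of $\mat Y_2\mat Y_2^\top-\mat X_2\mat X_2^\top$ above $g$. So
Theorem~\ref{thm:count} gives the bound on $\E N$.

For \eqref{eq:rate}, let $L=\lceil s(\rho-1)\rceil$ and take $g$ midway between
$(L-1)/s$ and $\rho-1$. Then $\lceil sg\rceil=L$ and $\bar r\le16^Lr$. Finally,
$\|\sin\mat\Phi\|_F^2\le k$ always.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Again let $\alpha=1$. In both parts we draw $\mat X$ at random from matrices
satisfying \eqref{eq:class} and bound the average risk from below. We identify
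the output of an estimator with its orthogonal projector $\hat{\mat P}$. Here
$\mat P_1=\diag(\mat I_k,0)$, $\mat P_2=\mat I-\mat P_1$, and $\mat U$ is a Haar
distributed orthogonal $n\times n$ matrix.

\paragraph{Part (a).}
Let $\mat X=\mat{UDV}^\top$, where $\mat D^2=\diag(\rho\mat I_k,\mat I_r)$ and
$\mat V\in\R^{p\times n}$ is an independent uniformly random matrix with
orthonormal columns. Factor $\mat H=\mat{QR}$, where $\mat Q\in\R^{p\times d}$
has orthonormal columns. The matrix $\mat V^\top\mat Q$ is independent of
$(\mat U,\mat H)$ and is distributed as an $n\times d$ corner of a Haar
orthogonal $p\times p$ matrix. For fixed $n$ and $d$, this corner multiplied by
$\sqrt p$ converges in total variation, as $p\to\infty$, to a matrix $\mat G$ of
independent standard Gaussians~\cite{DEL}. The loss is at most $k$. So it
suffices to show that every randomized estimator based on $\mat Y=\mat{UDG}$ has
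average risk
\[
 \mathcal R\ge\tfrac14\min\{k,\ kr/\mathcal I\},\qquad
 \mathcal I=d(\rho-1)^2/\rho .
\]

Replace $\hat{\mat P}(\mat Y)$ by $\mat O^\top\hat{\mat P}(\mat{OY})\mat O$,
where $\mat O$ is an independent Haar matrix. The new estimator is equivariant
in distribution and has risk $\mathcal R$ at every $\mat U$. At $\mat U=\mat I$,
invariance under $O(k)\times O(r)$ gives
\[
 \E\hat{\mat P}=(1-\mathcal R/k)\mat P_1+(\mathcal R/r)\mat P_2 .
\]
For $i\le k<j$, let $\mat U$ be the rotation by an angle $\varphi$ in the
$(i,j)$ plane. By equivariance, the derivative of $\E\hat P_{ij}$ at $\varphi=0$
is $\pm(1-\mathcal R/k-\mathcal R/r)$. The Fisher information for $\varphi$ in
the $d$ Gaussian columns is $\mathcal I$. The Cram\'er--Rao inequality now gives
$\E\hat P_{ij}^2\ge(1-\mathcal R/k-\mathcal R/r)^2/\mathcal I$ at
$\mat U=\mat I$. Summing over $i$ and $j$,
\[
 \mathcal R=\E\|\mat P_2\hat{\mat P}\|_F^2\ge\sum_{i\le k<j}\E\hat P_{ij}^2
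 \ge\frac{kr}{\mathcal I}\Big(1-\frac{\mathcal R}k-\frac{\mathcal R}r\Big)^2 .
\]
Since $r\ge k$, either $\mathcal R>k/4$ or $\mathcal R\ge kr/(4\mathcal I)$.

\paragraph{Part (b).}
If $b<4(L+3)sr$, then part (a) already gives risk at least $ck$. If
$b\ge4(L+3)sr$ and $r\le L$, then $r^{L+1}/d^L\le r^2/d\le Lkr/d$, and part (a)
again suffices. So assume that $b\ge4(L+3)sr$ and $r\ge L+1$. Put
\[
 \nu=\binom r{L+1}b^{-L}\ge\frac{r^{L+1}}{(L+1)^{L+1}d^L}.
\]
We exhibit average risk at least $\min\{k,\nu\}/48$. Taking the larger of this
and the bound in (a) proves the claim.

Let $\mat X=\mat U[\,\mat D\ \ 0\,]$, where now
$\mat D^2=\diag(\rho\mat I_k,\lambda\mat I_r)$ and $\lambda=\rho/(1+L/s)\le1$.
Only the first $n$ features matter. Call the first $k$ of them \emph{heavy} and
the next $r$ \emph{light}. The hashed Gram matrix is $\mat{UBU}^\top$, where
$\mat B$ depends only on $\mat H$.

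Let $k_0$ be the number of heavy features that take part in no collision. Each
gives an eigenvector of $\mat B$ with eigenvalue $\rho$ in the range of
$\mat P_1$. A \emph{cluster} is a set of $L+1$ light features that share a
bucket in the first table and take part in no other collision. Let $N$ be the
number of clusters. A cluster with sign vector $\xi$ gives a diagonal block
$\lambda((1-1/s)\mat I+\xi\xi^\top/s)$ of $\mat B$. Hence it gives an
eigenvector with eigenvalue $\lambda(1+L/s)=\rho$ in the range of $\mat P_2$.
These $k_0+N$ eigenvectors are orthogonal.

Given $\mat B$, let $\bar{\mat P}$ be the average of
$\mat U^\top\hat{\mat P}(\mat{UBU}^\top)\mat U$ over $\mat U$ and the randomness
of the estimator. By invariance of Haar measure, $\bar{\mat P}$ commutes with
every orthogonal matrix that commutes with $\mat B$. Its compression to the
$\rho$-eigenspace of $\mat B$ is therefore a scalar $f\in[0,1]$. The conditional
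risk is
\[
 \tr(\mat P_2\bar{\mat P})=\tr(\mat P_1(\mat I-\bar{\mat P}))
 \ge\max\{Nf,\ k_0(1-f)\}\ge\tfrac12\min\{N,k_0\}.
\]

A fixed set of $L+1$ light features shares a bucket in the first table with
probability $b^{-L}$. Given this event, any other specified collision has
probability $1/b$. So the set fails to be a cluster with conditional probability
at most $(L+1)ns/b$. By Markov's inequality, $k_0<k/2$ has conditional
probability at most $2ns/b$. Since $n\le2r$, these two bounds sum to at most
$1/2$. Thus $N'=N1_{k_0\ge k/2}$ satisfies $\nu/2\le\E N'\le\nu$. Distinct
clusters are disjoint, so $\E N'^2\le\nu+\nu^2$. By Cauchy--Schwarz,
\[
 \frac{\nu^2}4\le\E\min\{N',k\}\cdot\E\Big[N'+\frac{N'^2}k\Big]
 \le\E\min\{N',k\}\cdot\nu\Big(2+\frac\nu k\Big).
\]
Hence $\E\min\{N',k\}\ge\min\{k,\nu\}/12$. Since
$\min\{N,k_0\}\ge\frac12\min\{N',k\}$, the average risk is at least
$\min\{k,\nu\}/48$.\qed

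\end{document}
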